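# Two Covariance Matrices Suffice for Heavy-Tailed ICA

Claude

*Autonomous unpublished manuscript*

## Abstract

In Independent Component Analysis (ICA) one observes i.i.d. samples of $X=AS$, where $S\in\mathbb R^n$ has independent coordinates, and must undo the mixing. The covariance matrix normally serves only to orthogonalize $A$. Anderson, Goyal, Nandi and Rademacher showed that the empirical covariance can do this even when it diverges. We ask whether empirical covariance matrices can also finish the job. There are two main results.

(1) An exact criterion. The generalized eigenvectors of the empirical covariance and one randomly reweighted copy separate all sources, provided at most one source has a *finite* fourth moment. If the means are finite, they also recover the columns of $A$. Conversely, two sources with finite fourth moments and densities of bounded variation cannot be separated from any bounded number of covariance matrices with data-independent, well-spread weights.

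(2) The sample complexity. For tails of index $2<\alpha<4$, a bounded number of such matrices can separate the sources from $n^\beta$ samples, $\beta>1$, if and only if $\beta>\alpha/(4-\alpha)$. For $\alpha\le2$, every $\beta>1$ suffices. The algorithm runs in polynomial time, and the lower bound is information-theoretic.

## 1 Introduction

An *ICA model* is a random vector $X=AS$, where the *mixing matrix* $A\in\mathbb R^{n\times n}$ is invertible and the *sources* $S_1,\dots,S_n$ are independent. From i.i.d. samples $x^{(1)},\dots,x^{(N)}$ one wants the sources and the columns of $A$, up to order and scale. Many algorithms have two phases. The first uses the covariance matrix to make the columns of $A$ orthogonal. The second finds the remaining rotation from other statistics, because the covariance matrix carries no information about it.

Anderson, Goyal, Nandi and Rademacher [AGNR15, AGNR17] studied the *heavy-tailed regime*, where some $\mathbb ES_i^4$ is infinite. They orthogonalize with the centroid body and prepare the second phase by Gaussian damping. They also prove [AGNR17, Section 4.2] that the empirical covariance still orthogonalizes when the sources have $1+\gamma$ moments; see [CB05, DN22] for related results. The reason is that the empirical covariance of $S$ is nearly diagonal. Its diagonal entries can be very large, which they identify as the weakness of this method.

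Those entries are also erratic: two halves of one sample disagree about them. Two different diagonal matrices, mixed by the same $A$, can determine $A$. This suggests a question: *when do a few empirical covariance matrices of a single i.i.d. sample solve the whole ICA problem?*

Joint diagonalization of two matrices is a classical device [PS03]. For i.i.d. data, the second matrix is obtained from weights that depend on the data [Car89, OSE06, GVX14], so it is a higher-order statistic. Ordinary covariance matrices are used when the source variances change over time [PC01] or between environments. Bi et al. [BGC+26] analyze that setting for Gaussian sources in high dimension. In all these methods the information is present in the population matrices. In our question the population matrices are proportional to each other or do not exist.

The closest precedent for our mechanism comes from random matrix theory. For i.i.d. regularly varying entries of index below 4, in growing dimension, Heiny and Mikosch [HM17] show that any fixed number of leading eigenvectors of the empirical covariance approach coordinate vectors. This recovers a few columns of an orthogonal $A$.

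**Our contributions.** For $w\in\mathbb R^N$ let
$$\Sigma_w=\frac1N\sum_{k=1}^Nw_k\,x^{(k)}{x^{(k)}}^T,\qquad \Sigma=\Sigma_{\mathbf 1}.$$
The weights are always chosen independently of the data.

*Separation via two covariance matrices.* Let $g$ be a standard Gaussian vector. The pair $(\Sigma_g,\Sigma)$ recovers every source with infinite fourth moment, and also the last source if only one remains (Theorem 3). We assume no moments, densities or regular variation. If the means are finite, the eigenvectors of $\Sigma_g\Sigma^{-1}$ recover the corresponding columns of $A$. In common cases the covariance matrices of the two halves of the sample already separate the sources (Proposition 5).

*Separation in high dimension.* With $m$ random weight vectors, empirical kurtosis of order $n^{1+2/m}$ is enough for small average error (Theorem 6). The same exponent occurs in the Gaussian analysis of [BGC+26]. We cannot use Gaussian concentration, so we give a different algorithm, which needs only mean-square control of the noise.

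*Lower bounds.* No estimator using a bounded number of well-spread weight vectors separates two sources with finite fourth moments and densities of bounded variation (Theorem 8). In high dimension, such an estimator needs empirical kurtosis much larger than $n$ (Theorem 9). These bounds give the sharp exponent $\alpha/(4-\alpha)$ (Corollary 10). We do not determine the exponent for each individual $m$.

## 2 Preliminaries

Throughout, $N\ge n\ge2$ and the sources are symmetric and not almost surely zero. As in [AGNR15], asymmetric data can be replaced by differences of pairs of samples. This preserves $A$ and the finiteness or infiniteness of every moment. A source is *heavy* if $\mathbb ES_i^4=\infty$ and *light* otherwise. It is *regular* if it has a density of bounded variation, for example a bounded unimodal density.

Let $\mathbf X=A\mathbf S$ be the $n\times N$ data matrix. Write $a_i$ for the columns of $A$ and $s_i\in\mathbb R^N$ for the rows of $\mathbf S$. Put $u_i=s_i/\|s_i\|$, with $u_i=0$ if $s_i=0$. The empirical variance and kurtosis of source $i$ are
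$$\hat\sigma_i^2=\|s_i\|^2/N,\qquad \hat\kappa_i=N\sum_ku_{ik}^4 .$$
A *filter* $b\in\mathbb R^n$ produces the signal $\mathbf X^Tb$. We measure errors by
$$\operatorname{err}_i(b)=1-\frac{\langle u_i,\mathbf X^Tb\rangle^2}{\|\mathbf X^Tb\|^2},\qquad \operatorname{err}(b_1,\dots,b_n)=\min_\pi\frac1n\sum_i\operatorname{err}_i(b_{\pi(i)}).$$
Here $\pi$ ranges over permutations, and $\operatorname{err}_i(b)=1$ if $\mathbf X^Tb=0$.

**Definition 1 (Covariance estimator).** A subspace $W\subseteq\mathbb R^N$ is *$\lambda$-spread* if
$$\frac1N\sum_kw_k^4\le\lambda\Big(\frac1N\sum_kw_k^2\Big)^2\quad\text{for all }w\in W.$$
An *$(m,\lambda)$-estimator* chooses, independently of the data, a subspace $W\ni\mathbf 1$ of dimension at most $m$ that is $\lambda$-spread with probability tending to one as $N\to\infty$. It outputs any measurable function of $W$, the matrices $(\Sigma_w)_{w\in W}$ and its own randomness. A *covariance estimator* is an $(m,\lambda)$-estimator for some constants $m,\lambda$.

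Splitting the sample into $m$ equal batches gives $\lambda=m$. By the law of large numbers, the span of $\mathbf 1$ and a fixed number of Gaussian vectors is 4-spread with probability tending to one.

Define $H_w=\Sigma^{-1/2}\Sigma_w\Sigma^{-1/2}$, with all operators and inverses taken on the range of $\Sigma$. The map $y\mapsto N^{-1/2}\mathbf X^T\Sigma^{-1/2}y$ is an isometry from this range onto $V=\operatorname{span}(u_1,\dots,u_n)$. In proofs we identify the two spaces. Then
$$H_w=P_V\operatorname{diag}(w)|_V,$$
where $P_V$ is the orthogonal projection onto $V$. For a unit vector $y$, the filter $\Sigma^{-1/2}y$ has $\operatorname{err}_i=1-\langle u_i,y\rangle^2$.

We write $O_P(1)$ for a sequence that is bounded in probability. The constants $c,C>0$ may change from line to line.

## 3 Separation via two covariance matrices

> **Subroutine 1.** Separation via two covariance matrices
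>
> **Require:** $\Sigma$ and $\Sigma_g$, where $g\sim\mathcal N(0,I_N)$.
>
> **Ensure:** Filters $b_j$ and column estimates $\hat a_j$.
>
> 1. Compute an orthonormal eigenbasis $(y_j)$ of $H_g$.
> 2. Output $b_j=\Sigma^{-1/2}y_j$ and $\hat a_j=\Sigma^{1/2}y_j$.

Every source is an approximate eigenvector of $H_g$, with a residual bound that does not depend on the tails. The gaps between the approximate eigenvalues do depend on the tails.

**Lemma 2.** *Let $w$ be independent of the sample, with $\mathbb Ew_k^2\le1$ for all $k$. Put $h_i=\sum_kw_ku_{ik}^2$, $r_i=\|H_wu_i-h_iu_i\|$ and $\omega_{ij}=N\sum_ku_{ik}^2u_{jk}^2$. Then, for $i\ne j$:*

1. *$\mathbb Er_i^2\le3n/N$.*
2. *$N\,\mathbb E\langle u_i,u_j\rangle^2=\mathbb E\omega_{ij}\le1$.*
3. *If $w\sim\mathcal N(0,I_N)$, then given the sample, $\sqrt N(h_i-h_j)\sim\mathcal N(0,\hat\kappa_i+\hat\kappa_j-2\omega_{ij})$.*

*Proof.* Part 2 follows from symmetry, independence and $\mathbb Eu_{ik}^2\le1/N$. Part 3 follows by expanding $N\sum_k(u_{ik}^2-u_{jk}^2)^2$.

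For part 1, let $P$ be the projection onto the span of the $u_j$ with $j\neq i$. It is independent of $(u_i,w)$. Its law is invariant under conjugation by signed permutation matrices, so $\mathbb EP$ is scalar and $\mathbb EP\preceq(n/N)I$.

Put $z=(\operatorname{diag}(w)-h_iI)u_i$. Then $z\perp u_i$, $\mathbb E\|z\|^2\le1$ and $r_i=\|P_Vz\|$. If $u_i\ne0$ and $\|Pu_i\|^2\le1/2$, then
$$r_i^2=\|Pz\|^2+\frac{\langle z,u_i-Pu_i\rangle^2}{1-\|Pu_i\|^2}\le\|Pz\|^2+2\|z\|^2\|Pu_i\|^2 .$$
The last bound also holds in the remaining cases, because $r_i\le\|z\|$. Take expectations, first over $P$. $\square$

**Theorem 3 (Separation via two covariance matrices).** *Fix an ICA model and let $N\to\infty$. Suppose that $S_i$ is heavy, or is the only light source. Then Subroutine 1 has an output pair $(b,\hat a)$ such that:*

*(a) $\operatorname{err}_i(b)\to0$ in probability;*

*(b) if $\mathbb E|S_j|<\infty$ for all $j$, the angle between the lines $\mathbb R\hat a$ and $\mathbb Ra_i$ tends to zero in probability.*

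*In particular, all sources are separated if at most one is light.*

*Proof idea.* The residuals have order $N^{-1/2}$. The gaps are larger by the factor $\sqrt{\hat\kappa_i+\hat\kappa_j}$, which diverges. In (b), undoing the orthogonalization magnifies the contribution of source $j$ by $\hat\sigma_j$, which may also diverge. A finite mean forces $\sqrt{\hat\kappa_j}$ to diverge faster. $\square$

*Proof.* By Lemma 4 below, $K_j:=\hat\kappa_i+\hat\kappa_j\to\infty$ almost surely for each $j\ne i$. By Lemma 2, the Gram matrix of $u_1,\dots,u_n$ tends to $I$ in probability, all residuals are $O_P(N^{-1/2})$, and
$$|h_i-h_j|^{-1}=\sqrt{N/K_j}\;O_P(1)\qquad(j\ne i).$$
Since $H_g$ is symmetric, some basis vector $y$ has an eigenvalue $\nu$ with $|\nu-h_i|\le r_i$. From $(\nu-h_j)\langle y,u_j\rangle=\langle y,H_gu_j-h_ju_j\rangle$ we get, with probability tending to one,
$$|\langle y,u_j\rangle|\le\frac{r_j}{|h_i-h_j|-r_i}=\frac{O_P(1)}{\sqrt{K_j}}\qquad(j\ne i).\tag{1}$$
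As $y$ is a unit vector in $V$, the sum $\sum_j\langle y,u_j\rangle^2$ is at least the smallest eigenvalue of the Gram matrix. Hence $\langle y,u_i\rangle^2\to1$, which proves (a).

The associated $\hat a$ is proportional to $\sum_j\hat\sigma_j\langle y,u_j\rangle a_j$. The coefficient of $a_i$ stays away from zero, since $\liminf\hat\sigma_i>0$. By (1), the squared coefficient of $a_j$ is $O_P(1)\,\hat\sigma_j^2/K_j$ for $j\neq i$. If $S_j$ is light, this tends to zero because $\hat\sigma_j$ is bounded. If $S_j$ is heavy, it tends to zero by Lemma 4. This proves (b). $\square$

It remains to justify the claims about empirical kurtosis.

**Lemma 4.** *If $S_j$ is heavy, then $\hat\kappa_j\to\infty$ almost surely. If also $\mathbb E|S_j|<\infty$, then $\hat\kappa_j/\hat\sigma_j^2\to\infty$ almost surely.*

*Proof.* Write $\tilde{\mathbb E}$ for the sample average and $\mu_p=\tilde{\mathbb E}|S_j|^p$. The two quantities are $\mu_4/\mu_2^2$ and $\mu_4/\mu_2^3$, and $\mu_4\to\infty$ almost surely. For every $T$, Hölder's inequality gives
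$$\mu_2\le T^2+\mu_4^{1/2}\big(\tilde{\mathbb E}\,1_{|S_j|>T}\big)^{1/2},\qquad \mu_2\le T^2+\mu_4^{1/3}\big(\tilde{\mathbb E}\,|S_j|1_{|S_j|>T}\big)^{2/3}.$$
Divide by $\mu_4^{1/2}$ and $\mu_4^{1/3}$ respectively. Let $N\to\infty$, and then $T\to\infty$. $\square$

Gaussian weights make the gaps easy to control for arbitrary laws. Often the sample can simply be cut in two.

**Proposition 5 (Two halves).** *Suppose each heavy source has finite variance, or satisfies $t^\alpha\Pr(|S_j|>t)\to c\in(0,\infty)$ for some $\alpha\in(0,2)$. For even $N$, Theorem 3(a) remains true with $g$ replaced by the vector equal to $1$ on the first half of the sample and $-1$ on the second.*

*Proof.* The proof of (a) needs only parts 1 and 2 of Lemma 2, together with $\sqrt N|h_i-h_j|\to\infty$ in probability. The $h_j$ are now independent. So it suffices to show, for a heavy source $j$ and fixed $C$, that
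$$\sup_x\Pr\big(|h_j-x|\le C/\sqrt N\big)\to0 .$$
Here $h_j=(L-L')/(L+L')$, where $L,L'$ are the sums of $s_{jk}^2$ over the two halves.

In the power-law case, $N^{-2/\alpha}(L,L')$ converges to a pair of independent positive stable variables. Thus $h_j$ has a continuous limit law, which suffices.

In the other case, scale so that $\mathbb ES_j^2=1$. With probability tending to one, $L,L'\in[N/4,N]$, and there $\partial h_j/\partial L\ge1/(8N)$. Given $L'$, the event therefore confines $L$ to an interval of length $\ell=16C\sqrt N$. Esseen's inequality [Ess68] says that a sum of $M$ i.i.d. copies of $Y$ lies in such an interval with probability
$$O\Big(\ell\big/\sqrt{M\,\mathbb E\min\{(Y-Y')^2,\ell^2\}}\Big),$$
where $Y'$ is an independent copy of $Y$. For $M=N/2$ and $Y=S_j^2$ this tends to zero, because $Y$ has infinite variance. $\square$

## 4 Separation in high dimension

When $n$ is large, the numbers $h_1,\dots,h_n$ crowd together. With $m$ weight vectors they become points of $\mathbb R^m$, which we sort into the cells of a randomly shifted grid. This is the hash function of [DIIM04], applied to the vectors $(u_{ik}^2)_k$. Since these vectors are unknown, we evaluate the hash through spectral projections.

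> **Subroutine 2.** Separation via spectral hashing
>
> **Require:** $\epsilon\in(0,1)$, $\Sigma$, and $\Sigma_{g_1},\dots,\Sigma_{g_m}$ for independent $g_l\sim\mathcal N(0,I_N)$.
>
> **Ensure:** Filters $b_1,\dots,b_n$.
>
> 1. Let $\Delta=(m/\epsilon)\sqrt{n/N}$. Draw $t_1,\dots,t_m$ independently and uniformly from $[0,\Delta)$.
> 2. For $q\in\mathbb Z$, let $P_{l,q}$ be the spectral projection of $H_{g_l}$ for the interval $t_l+\Delta[q,q+1)$.
> 3. List the cells $c\in\mathbb Z^m$ for which $Q_c=P_{m,c_m}\cdots P_{1,c_1}$ has $\|Q_c\|_F^2\ge1/2$.
> 4. Select the $n$ listed cells with largest $\|Q_c\|_2$, or all of them if there are fewer. For each, output $\Sigma^{-1/2}y_c$, where $y_c$ is a top right singular vector of $Q_c$. Pad the output arbitrarily to $n$ filters.

Step 3 takes time polynomial in $n$ and $m$. Build the products one factor at a time, discarding those whose squared Frobenius norm is below $1/2$. A further factor cannot increase this norm. At each level the squared norms sum to at most $n$, so at most $2n$ products survive.

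**Theorem 6 (Correctness of Subroutine 2).** *Let $\kappa=m^2\epsilon^{-2}\,n\,(n/\epsilon)^{2/m}$. For every ICA model and every $N$,*
$$\mathbb E\operatorname{err}(b_1,\dots,b_n)\le42\epsilon+\frac2n\sum_i\Pr(\hat\kappa_i<\kappa).$$

*Proof idea.* A typical source passes almost unchanged through the projections of its own cell, and shares that cell with no other source. The matrices $Q_c^TQ_c$ have total trace at most $n$, and the sources use nearly all of it. Little is left for spurious singular vectors. $\square$

*Proof.* Let $h_{il},r_{il}$ be the quantities of Lemma 2 for $w=g_l$. Let $c(i)$ be the cell containing $(h_{i1},\dots,h_{im})$, and put $\gamma_i=\|u_i\|^2-\|Q_{c(i)}u_i\|^2$.

*Loss in the projections.* The random grid separates an eigenvalue $\nu$ from $h_{il}$ with probability at most $|\nu-h_{il}|/\Delta$. Expanding $u_i$ in an eigenbasis of $H_{g_l}$ and using Cauchy–Schwarz gives
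$$\mathbb E_{t_l}\|u_i-P_{l,c(i)_l}u_i\|^2\le r_{il}/\Delta .$$
Lemma 2 and Lemma 7 below yield $\mathbb E\gamma_i\le4m\sqrt{3n/N}/\Delta\le8\epsilon$.

*Collisions.* Call $i$ *isolated* if $u_i\ne0$ and $c(j)\ne c(i)$ for all $j\ne i$. Condition on a sample with $\hat\kappa_i\ge\kappa$ and $\sum_{j\ne i}\omega_{ij}\le\kappa/4$. By Lemma 2, each $h_{il}-h_{jl}$ is Gaussian with variance at least $\kappa/(2N)$. The two numbers therefore share an interval with probability
$$\mathbb E\big(1-|h_{il}-h_{jl}|/\Delta\big)_+\le\Delta\sqrt{N/\kappa}=(\epsilon/n)^{1/m}.$$
These events are independent over $l$. A union bound over $j$, and Markov's inequality for $\sum_{j\neq i}\omega_{ij}$, give
$$\Pr(i\text{ is not isolated})\le\epsilon+4n/\kappa+\Pr(\hat\kappa_i<\kappa)\le5\epsilon+\Pr(\hat\kappa_i<\kappa).$$

*Counting the trace.* Let $G$ be the set of isolated $i$ with $\gamma_i\le1/2$, and put
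$$\Lambda=n-\sum_{i\in G}(1-\gamma_i)\le\sum_i\big(2\gamma_i+1_{i\text{ is not isolated}}\big).$$
The matrices $F_c=Q_c^TQ_c$ sum to the identity on $V$. Write $\nu_1(c)\ge\nu_2(c)\ge\cdots$ for their eigenvalues. For $i\in G$ we have $\nu_1(c(i))\ge1-\gamma_i\ge1/2$, so the cell $c(i)$ is listed. Call all eigenvalues of all the $F_c$ *spare*, except the $\nu_1(c(i))$ with $i\in G$. The spare eigenvalues sum to at most $\Lambda$.

If $i\in G$ and $c(i)$ is selected, match source $i$ to the output of that cell. Since
$$1-\gamma_i=\langle u_i,F_{c(i)}u_i\rangle\le\langle u_i,y_{c(i)}\rangle^2+\nu_2(c(i)),$$
its error is at most $\gamma_i$ plus the spare eigenvalue $\nu_2(c(i))$.

Suppose $t\ge1$ of the cells $c(i)$, $i\in G$, are not selected. Then $n$ cells are selected, and at least $t$ of them lie outside $\{c(i):i\in G\}$. Assign a different such cell $c$ to each omitted $i$. Then $\nu_1(c)$ is spare and $1\le\gamma_i+\nu_1(c)$.

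Complete the matching arbitrarily. No spare eigenvalue has been charged twice, so the total error is at most
$$n-|G|+\sum_{i\in G}\gamma_i+\Lambda=2\Lambda .$$
Taking expectations proves the theorem. $\square$

The inequality for products of projections is Gao's quantum union bound. We include a short proof.

**Lemma 7 ([Gao15]).** *For orthogonal projections $P_1,\dots,P_m$ and any vector $u$,*
$$\|u\|^2-\|P_m\cdots P_1u\|^2\le4\sum_l\|u-P_lu\|^2 .$$

*Proof.* Put $v_0=u$, $v_l=P_lv_{l-1}$ and $R_l=I-P_l$. The orthogonal decomposition $u-v_l=R_lu+P_l(u-v_{l-1})$ gives
$$\|u-v_l\|^2-\|u-v_{l-1}\|^2=\|R_lu\|^2-\|R_l(u-v_{l-1})\|^2.$$
Summing, $\sum_l\|R_l(u-v_{l-1})\|^2\le\sum_l\|R_lu\|^2$. Hence $\|u\|^2-\|v_m\|^2=\sum_l\|R_lv_{l-1}\|^2\le4\sum_l\|R_lu\|^2$. $\square$

## 5 Lower bounds for covariance estimators

Both bounds allow the estimator unlimited computation and knowledge of the source distributions. Let $R_\theta$ be the rotation by $\theta$ in the first two coordinates.

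**Theorem 8 (Two light sources cannot be separated).** *Fix a model $X=AS$ in which $S_1,S_2$ are light and regular, with variance one. The other sources are arbitrary. Let $\theta$ be uniform in $[0,2\pi)$. Suppose an $(m,\lambda)$-estimator, which may know $A$, is run on samples of $AR_\theta S$ and outputs $n$ angles. For every $\delta>0$ there is $\epsilon>0$ such that*
$$\limsup_{N\to\infty}\Pr(\text{some output is within }\epsilon\text{ of }\theta\text{ modulo }\pi)\le\delta .$$

This is a converse to both parts of Theorem 3. A consistent estimate $\hat a$ of the first column gives $\theta$ modulo $\pi$ through $A^{-1}\hat a$.

A filter $b$ with $\operatorname{err}_1(b)\to0$ also gives $\theta$. Its signal is $\sum_jc_js_j$ with $c=R_\theta^TA^Tb$. Since the $u_j$ are asymptotically orthonormal and $\hat\sigma_1,\hat\sigma_2\to1$, we get $c_2/c_1\to0$. So the first two coordinates of $A^Tb$ become parallel to $(\cos\theta,\sin\theta)$.

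By Fatou's lemma, a covariance estimator can therefore be consistent in either sense only for a null set of $\theta$.

Some regularity is needed. If $S$ is uniform on $\{\pm1\}^2$, the two half-sample covariances differ by a multiple of $a_1a_2^T+a_2a_1^T$. When nonzero, this difference determines both columns up to order and scale.

**Theorem 9 (The kurtosis must exceed the dimension).** *Let all sources have one fixed regular law of variance one, and put*
$$\kappa_N=\Big(\mathbb E\Big[\big(\tfrac1N\textstyle\sum_ks_{1k}^4\big)^{1/2}\Big]\Big)^2 .$$
*For all $m,\lambda,K$ there is $\epsilon>0$ with the following property. Let $n\to\infty$ with $N/n\to\infty$ and $\kappa_N\le Kn$, and let $A$ be a Haar-random orthogonal matrix. Then every $(m,\lambda)$-estimator satisfies $\Pr(\operatorname{err}\ge\epsilon)\ge1/2$ for all large $n$.*

**Corollary 10 (Power laws).** *Let all sources have one fixed law with $\Pr(|S_i|>t)=\Theta(t^{-\alpha})$, where $0<\alpha<4$. Put $\beta^*=\max\{1,\alpha/(4-\alpha)\}$ and $N=\lceil n^\beta\rceil$, and let $n\to\infty$.*

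*(a) If $\beta>\beta^*$, Subroutine 2 with a suitable constant $m$ and $\epsilon=1/\log n$ has $\mathbb E\operatorname{err}\to0$, uniformly in $A$.*

*(b) If $1<\beta\le\beta^*$ and the law is regular, no covariance estimator has this property.*

This covers the test densities proportional to $(|x|+1.5)^{-\eta}$ of [AGNR17] for $1<\eta<5$, with $\alpha=\eta-1$.

The lower bounds compare volumes. After centering and scaling, the estimator sees a rotated copy of a random vector $Z$. We show that $Z$ cannot concentrate on a set of small volume, and that it usually lies in a rotation-invariant set of moderate volume. That set has room for only a limited number of distinguishable copies of the law of $Z$.

### 5.1 Formal Argument

Condition on the estimator's randomness, and assume that $W$ is $\lambda$-spread. We may take $\dim W=m$. Choose a basis of $W$ that begins with $\mathbf 1$ and is orthonormal for the inner product $\frac1N\langle\cdot,\cdot\rangle$. Let $\mathbf w_k=(w_{k1},\dots,w_{km})$ collect the $k$th coordinates of the basis vectors. For every unit $t\in\mathbb R^m$,
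$$\frac1N\sum_k\langle t,\mathbf w_k\rangle^2=1,\qquad\frac1N\sum_k\langle t,\mathbf w_k\rangle^4\le\lambda.\tag{2}$$

We use a theorem of Rudelson and Vershynin [RV15]. If a random vector has independent coordinates with densities bounded by $L$, then its orthogonal projection onto any $d$-dimensional subspace has density at most $(C_0L)^d$, where $C_0$ is an absolute constant.

**Lemma 11.** *Let $\xi_1,\dots,\xi_N$ be i.i.d. with a density $f$ of bounded variation. There is $C=C(f,m,\lambda)$ such that the following holds. If $d\ge0$, $N\ge C(d+1)$, and $v_1,\dots,v_N\in\mathbb R^d$ satisfy $\sum_kv_kv_k^T\succeq\tau^2I$ with $\tau>0$, then*
$$\Big(N^{-1/2}\sum_k\xi_k^2\,\mathbf w_k,\ \sum_k\xi_kv_k\Big)$$
*has a density $p$ on $\mathbb R^{m+d}$ with $\int p^2\le C^{d+1}\tau^{-d}$.*

*Proof.* A linear change of variables reduces the claim to the case $\sum_kv_kv_k^T=I$ and $\tau=1$.

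We first show that
$$\psi(b):=\sup_a\big|\mathbb Ee^{i(a\xi_1+b\xi_1^2)}\big|\le(1+cb^2)^{-1/4}.\tag{3}$$
Van der Corput's lemma bounds the integral of $e^{i(ax+bx^2)}$ over any interval by $8|b|^{-1/2}$. Integration by parts against $f$ gives $\psi(b)\le C|b|^{-1/2}$. In particular $\psi\le1/2$ outside some interval $[-R,R]$.

The functions $f(x)e^{ibx^2}$ with $|b|\le R$ form a compact subset of $L^1$. By the Riemann–Lebesgue lemma, the modulus in (3) is at most $1/2$ when $|b|\le R$ and $|a|$ exceeds some $R'$. On the remaining rectangle the modulus is below one except at the origin, since $a\xi_1+b\xi_1^2$ has no atoms. Near the origin it is at most $1-c(a^2+b^2)$, since $(\xi_1,\xi_1^2)$ is not supported on a line. These bounds imply (3) for small enough $c$.

Next we reserve some samples for the quadratic coordinates. Call $k$ *admissible* if $\|v_k\|^2\le8\lambda(d+1)/N$. Fewer than $N/(8\lambda)$ indices are inadmissible. By (2) and the Paley–Zygmund inequality, each unit $t$ has at least $N/(4\lambda)$ indices with $\langle t,\mathbf w_k\rangle^2\ge1/2$.

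Let $q=\lfloor N/(16\lambda m(d+1))\rfloor$, which is at least 2 if $C$ is large. We greedily choose $q$ disjoint $m$-tuples of admissible indices. At each step, take a unit $t$ orthogonal to the vectors already in the current tuple, and add an unused admissible $k$ with $\langle t,\mathbf w_k\rangle^2\ge1/2$. Such a $k$ exists because $qm\le N/(16\lambda)$. The vectors $\mathbf w_k$ of each tuple have determinant at least $2^{-m/2}$ in absolute value. The union $J$ of the tuples has $\sum_{k\in J}\|v_k\|^2\le1/2$, so $\sum_{k\notin J}v_kv_k^T\succeq I/2$.

Factor the characteristic function as $\phi_J(t,y)\phi_{J^c}(t,y)$, with $t\in\mathbb R^m$ and $y\in\mathbb R^d$. For fixed $t$, the second factor is the Fourier transform of a complex measure dominated by the law of $\sum_{k\notin J}\xi_kv_k$. That law has density at most $C^d$ by [RV15]. Plancherel's theorem gives $\int|\phi_{J^c}(t,y)|^2dy\le C^d$.

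For the first factor, use (3), Hölder's inequality over the $q$ tuples, and a change of variables in each tuple:
$$\int\sup_y|\phi_J(t,y)|^2dt\le(2N)^{m/2}\Big(\int_{\mathbb R}(1+cb^2)^{-q/2}db\Big)^m\le(CN/q)^{m/2}\le C^{d+1}.$$
Multiply the two bounds and apply Plancherel's theorem again. $\square$

Now suppose the first $r$ sources are regular with variance one. Put $z_k=(s_{1k},\dots,s_{rk})$ and fix $v_1,\dots,v_N\in\mathbb R^d$. Define $Z=(Z_1,\dots,Z_m,Y)$ by
$$Z_l=N^{-1/2}\sum_kw_{kl}(z_kz_k^T-I),\qquad Y=\sum_kz_kv_k^T.$$
Using the lower triangle of each $Z_l$, regard $Z$ as a point of $\mathbb R^D$, where $D=mr(r+1)/2+rd$. A matrix $U\in O(r)$ acts by $Z_l\mapsto UZ_lU^T$ and $Y\mapsto UY$. This action, written $U\cdot Z$, preserves volume. For $0<\tau\le1$ let
$$\Omega=\Big\{\sum_k\bar v_k\bar v_k^T\succeq\tau^2I\Big\},\qquad\bar v_k=\big(v_k,\ N^{-1/2}z_k\otimes\mathbf w_k\big).$$

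**Lemma 12.** *There is $C$, depending only on $m$, $\lambda$ and the set of source densities, such that the following holds for $N\ge C(d+mr)$. Let $U$ be Haar distributed in a closed subgroup of $O(r)$, independently of the sources. Let $\mathcal B\subseteq\mathbb R^D$ be an invariant measurable set. For each $z\in\mathbb R^D$ let $\mathcal S(z)$ be a subset of the subgroup, depending measurably on $z$, of Haar measure at most $p_0$. Then for $0<\delta<1$,*
$$\Pr\big(\Omega,\ Z\in\mathcal B,\ U\in\mathcal S(U\cdot Z)\big)\le\delta+(r/\delta)^r(C/\tau)^D\,p_0\operatorname{vol}(\mathcal B).$$

*Proof.* Let $T_i$ consist of row $i$ of $Y$ and the entries $(Z_l)_{ij}$ with $j\le i$. Its dimension is $D_i=d+mi$. Let $\Omega_i$ be defined like $\Omega$, using only the first $i$ sources. These events decrease with $i$, and $\Omega_r=\Omega$.

Condition on $s_1,\dots,s_{i-1}$. On $\Omega_{i-1}$, the vector $T_i$ is a translate of one covered by Lemma 11. Its conditional density $p$ therefore has $\int p^2\le K_i:=(C/\tau)^{D_i}$. For measurable $0\le\varphi\le1$, Cauchy–Schwarz gives
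$$\int\varphi p\le\min\Big\{1,\Big(K_i\int\varphi\Big)^{1/2}\Big\}\le\frac\delta r+\min\Big\{1,\frac r\delta K_i\int\varphi\Big\}.$$
Apply this to integrate out $T_r,T_{r-1},\dots,T_1$ in turn. At each step, the last minimum is the next test function, and it again takes values in $[0,1]$. We obtain
$$\mathbb E\,\varphi(Z)1_\Omega\le\delta+(r/\delta)^r(C/\tau)^D\int\varphi$$
for all measurable $\varphi:\mathbb R^D\to[0,1]$.

For fixed $U$, take $\varphi$ to be the indicator of $\{z\in\mathcal B:U\in\mathcal S(U\cdot z)\}$. By invariance, this set has the same volume as $\{z\in\mathcal B:U\in\mathcal S(z)\}$. By Fubini's theorem, the average of that volume over $U$ is at most $p_0\operatorname{vol}(\mathcal B)$. $\square$

*Proof of Theorem 8.* Assume $\delta<1$, take $r=2$, and condition on $s_3,\dots,s_n$. All bounds below are uniform in this conditioning. Let $v_1,\dots,v_N$ be the rows of a matrix whose orthonormal columns span the vectors $(w_{kl}s_{jk})_k$, for $l\le m$ and $j\ge3$. Thus $d\le m(n-2)$.

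The estimator's input is a function of $R_\theta\cdot Z$. Indeed, in $A^{-1}\Sigma_wA^{-T}$ the upper $2\times2$ block is determined by the rotated $Z_l$. The off-diagonal block is determined by the rotated $Y$, and the lower block is fixed.

Let $\mu=\max\{\mathbb ES_1^4,\mathbb ES_2^4\}$. The matrix $\sum_k\bar v_k\bar v_k^T$ has mean $I$, and its block $\sum_kv_kv_k^T$ is constant. By (2), its entries $N^{-1/2}\sum_kv_{ka}w_{kl}s_{ik}$ have variance at most $\max_kw_{kl}^2/N\le\sqrt{\lambda/N}$. Its remaining entries have variance at most $\lambda\mu/N$. Hence $\Pr(\Omega)\to1$ for $\tau=1/2$.

Every coordinate of $Z$ has second moment at most $\mu$. So a Frobenius ball $\mathcal B$, of radius independent of $N$, contains $Z$ with probability at least $1-\delta/3$.

Let $\mathcal S(z)$ be the set of rotations whose angle is within $\epsilon$, modulo $\pi$, of an output on input $z$. Its measure is at most $2n\epsilon/\pi$. Lemma 12, applied with $\delta/3$, bounds the probability of success by $o(1)+2\delta/3+C'\epsilon$. Here $C'$ depends on neither $N$ nor $\epsilon$. Take $\epsilon=\delta/(3C')$. $\square$

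*Proof of Theorem 9.* Take $r=n$, $d=0$ and $U=A$. The input is a function of $A\cdot Z$. We estimate the three ingredients of Lemma 12.

*The event $\Omega$.* We argue in the spirit of [KM15]. For $M\in\mathbb R^{n\times m}$ with $\|M\|_F=1$, put
$$L(M)=\frac1N\sum_k|\langle z_k,M\mathbf w_k\rangle|.$$
The inequalities of Khintchine and Jensen give $\mathbb E|\langle S,y\rangle|\ge2^{-1/2}\,\mathbb E|S_1|\,\|y\|$. By (2) and Minkowski's inequality, the numbers $\|M\mathbf w_k\|$ have mean square one and mean fourth power at most $\lambda$. Their mean is therefore at least $\lambda^{-1/2}$. Hence $\mathbb EL(M)\ge2\tau$, where we set $\tau=\mathbb E|S_1|/\sqrt{8\lambda}$.

Symmetrization and contraction, with independent random signs $\varepsilon_k$, give
$$\mathbb E\sup_M|L(M)-\mathbb EL(M)|\le\frac4N\,\mathbb E\Big\|\sum_k\varepsilon_kz_k\mathbf w_k^T\Big\|_F\le4\sqrt{mn/N}\to0 .$$
Since $\frac1N\sum_k\langle z_k,M\mathbf w_k\rangle^2\ge L(M)^2$, we get $\Pr(\Omega)\to1$. As $w_{k1}=1$, on $\Omega$ we also have $\mathbf S\mathbf S^T\succeq\tau^2NI$.

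*The set $\mathcal B$.* The diagonal entries of $Z_l$ may have infinite variance, so we use the nuclear norm $\|\cdot\|_*$. Symmetrization gives
$$\mathbb E|(Z_l)_{ii}|\le2\,\mathbb E\Big(\frac1N\sum_kw_{kl}^2s_{ik}^4\Big)^{1/2}\le2\sqrt{\kappa_N}.$$
The last step is Jensen's inequality over a random permutation of the samples. Each off-diagonal entry has second moment one, so the off-diagonal part has expected nuclear norm at most $n^{3/2}$. Therefore $\mathbb E\|Z_l\|_*\le(2\sqrt K+1)n^{3/2}$. With $\rho=10m(2\sqrt K+1)$, the invariant set
$$\mathcal B=\{\|Z_l\|_*\le\rho n^{3/2}\text{ for all }l\}$$
contains $Z$ with probability at least $0.9$.

Let $\Gamma$ be a standard Gaussian in the space of symmetric matrices with the Frobenius norm. By Urysohn's inequality, each factor of $\mathcal B$ has at most the volume of a Frobenius ball of radius
$$\rho n^{3/2}\,\mathbb E\|\Gamma\|_2/\mathbb E\|\Gamma\|_F\le Cn.$$
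The space has dimension $n(n+1)/2$, so $\operatorname{vol}(\mathcal B)\le e^{Cn^2}$.

*The sets $\mathcal S(z)$.* With probability at least $0.9$ we have $\sum_i\|s_i\|^2\le10nN$. Suppose that this holds, that $\Omega$ holds, and that $\operatorname{err}<\epsilon$. Then at least $n/2$ indices $i$ have $\|s_i\|^2\le40N$ and an output $b$ with $\operatorname{err}_i(b)\le4\epsilon$. For each such $i$ there is a scalar $t$ with
$$\tau^2N\|tb-a_i\|^2\le\|\mathbf S^TA^T(tb-a_i)\|^2=\|t\mathbf X^Tb-s_i\|^2\le160\epsilon N.$$
Put $\zeta=\sqrt{160\epsilon}/\tau$ and assume $\zeta<1$. Let $\mathcal S(z)$ be the set of orthogonal matrices with at least $n/2$ columns each within distance $\zeta$ of a line spanned by an output on input $z$. Under the three conditions above, $A\in\mathcal S(A\cdot Z)$.

A uniform unit vector in a subspace of dimension $k\ge2$ is within $\zeta$ of a given line with probability at most $\zeta^{k-1}$. To see this, we may project the line into the subspace. The squared distance then has the $\mathrm{Beta}((k-1)/2,1/2)$ law, and the substitution $x=\zeta^2y$ in its distribution function gives the bound.

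There are at most $(2n)^n$ ways to choose $\lceil n/2\rceil$ columns and an output for each. Exposing these columns one at a time, we bound the Haar measure of $\mathcal S(z)$ by
$$(2n)^n\prod_{j=1}^{\lceil n/2\rceil}\zeta^{\,n-j}\le(2n)^n\zeta^{n^2/8}.$$

Lemma 12 with $\delta=0.1$ now yields
$$\Pr(\operatorname{err}<\epsilon)\le o(1)+0.3+(20n^2)^ne^{Cn^2}\zeta^{n^2/8},$$
where $C$ does not depend on $\epsilon$. For a small enough constant $\epsilon$, the last term tends to zero. $\square$

*Proof of Corollary 10.* We have $\hat\kappa_i\ge N\max_ks_{ik}^4/\|s_i\|^4$. The lower tail bound gives $N^{1/\alpha}/\max_k|s_{ik}|=O_P(1)$. Truncation at a large multiple of $N^{1/\alpha}$ and Markov's inequality show that $\|s_i\|^2$ is $O_P(N^{2/\alpha})$, $O_P(N\log N)$ or $O_P(N)$, for $\alpha<2$, $\alpha=2$ or $\alpha>2$ respectively.

In all three cases, $\hat\kappa_i\ge N^{1/\beta^*}/\log^3N$ with probability tending to one. Choose $m$ with $1+2/m<\beta/\beta^*$. Theorem 6 gives (a).

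In (b) we have $2<\alpha<4$, and we may scale the variance to one. With $T=N^{1/\alpha}$,
$$\mathbb E\Big(\sum_ks_{1k}^4\Big)^{1/2}\le\big(N\,\mathbb ES_1^41_{|S_1|\le T}\big)^{1/2}+N\,\mathbb ES_1^21_{|S_1|>T}=O(N^{2/\alpha}).$$
Thus $\kappa_N=O(N^{4/\alpha-1})=O(n)$, and Theorem 9 applies. $\square$
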